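\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{As}{Assumption}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\bphi}{\boldsymbol{\phi}}
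\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Root-$N$ Estimation of Self-Adjoint Operators\\ in Functional Periodic Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the operators of functional periodic autoregressions, K\"uhnert and Park obtain rates slower than $N^{-1/2}$ and remark that no weak limit is available. We show that both limitations can disappear when the operators are self-adjoint and the smoothness of the independent innovations changes with the season. Suppose that, in a known basis, the innovation covariance of season $s$ is comparable to $\diag(j^{-b_s})$, and that the operators have Sobolev regularity $\beta\ge\max_s b_s/2$. Put $g=b_s-b_{s-i}$. Under stability and fourth-moment conditions, the minimax Hilbert-Schmidt rate for the lag-$i$ operator of season $s$ is $N^{-\beta/(2\beta+2-g)}$ if $g<2$, $(\log N/N)^{1/2}$ if $g=2$, and $N^{-1/2}$ if $g>2$. In the last case the full operator satisfies a central limit theorem. Under a source condition and a smoothness condition on the innovations, such a theorem also holds for an estimator that uses neither a basis nor the exponents. The gain cannot occur everywhere. In a Gaussian model of period $T$ and order $p\le T$, with injective innovation covariances and a Cameron-Martin condition, at most $Tp-p(p+1)/2$ of the $Tp$ operators are root-$N$ estimable under local alternatives. This number is attained.
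\end{abstract}

\noindent{\small\textit{MSC 2020 subject classifications:} 62C20, 62M10, 62R10}

\noindent{\small\textit{Keywords:} central limit theorem; functional time series; ill-posedness; minimax rates; periodicity; self-adjoint operators}

\section{Introduction}

The functional autoregressive (fAR) process is the basic model for time series of curves \cite{Bosq}. Its Yule-Walker equation involves a compact covariance operator, so the estimation of its coefficients is an inverse problem. Convergence rates are derived in \cite{CP}, minimax prediction rates in \cite{MR}, and minimax Hilbert-Schmidt rates for processes on the sphere in \cite{Sphere}. In functional linear regression, the minimax rates for the slope over the usual smoothness classes are slower than $N^{-1/2}$ by a power of the sample size $N$ \cite{HH,IK}. The parametric rate is known for regressors of finite rank; see, e.g., \cite{ChP}. Concerning weak convergence, Mas \cite{Mas} proved that no normalization gives the principal component estimator of an fAR(1) operator a non-degenerate limit in norm; see \cite{YW} for higher orders. Inference is therefore usually directed at predictions or other derived quantities \cite{KDD,Mas}.

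Periodic autoregressions \cite{Pagano} let the coefficients and the law of the innovations depend on the season. Their functional version (fPAR), studied in \cite{SH,HZH}, reads
\begin{equation}\label{model}
X_k=\sum_{i=1}^p\phi_{i,k}(X_{k-i})+\varepsilon_k,\qquad k\in\mathbb Z,
\end{equation}
with all ingredients $T$-periodic in $k$. K\"uhnert and Park \cite{KP} extend the model to the ARMA case and construct regularized estimators of the $\phi_{i,k}$. Their explicit rates concern an example in which all operators are multiples of one self-adjoint operator. In its numerical instance they are essentially $N^{-15/56}$ in the first season and $N^{-1/8}$ in the others \cite[Example 5.2]{KP}. They note that the first-season rate can approach $N^{-1/2}$ and, referring to Mas, that a non-trivial weak limit is unavailable for the full operators. They suggest restricted classes as a possible route to inference \cite[Remark 5.1]{KP}.

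This article determines how far these statements can be improved for self-adjoint operators and independent innovations. The decisive feature is one that the model of \cite{KP} permits but its example does not use: the innovations may be smoother in some seasons than in others. If the covariance of $\varepsilon_s$ is comparable to $\diag(j^{-b_s})$, least squares estimates the $(u,v)$ entry of a sufficiently regular $\phi_{i,s}$ with variance of order $u^{-b_s}v^{b_{s-i}}/N$. These variances are never summable over all pairs. Over the triangle $u\ge v$, which determines a self-adjoint operator, they are summable exactly when $b_s-b_{s-i}>2$.

We prove three results for stable models with finite fourth moments. Theorem~\ref{minimax} assumes a known basis and Sobolev regularity $\beta\ge\max_sb_s/2$, and gives the minimax rate for every period, lag and season. When $b_s-b_{s-i}>2$, the rate is $N^{-1/2}$ and a central limit theorem holds in Hilbert-Schmidt norm, centered at the true operator. Theorem~\ref{free} obtains such a limit without a known basis or spectral gaps, under a source condition and a smoothness condition on the innovations. As a consequence, making the innovations of one season smoother in the example of \cite{KP} gives the rate $N^{-1/2}$ for all its operators. Theorem~\ref{count} is a lower bound for Gaussian models with injective innovation covariances that satisfy a Cameron-Martin condition. Whatever the eigenvalues and eigenfunctions, at least $p(p+1)/2$ operators fail to be root-$N$ estimable under local alternatives when $p\le T$, and this is sharp. All operators fail if $T=1$, or if the alternatives need not be self-adjoint. In this setting, periodicity and self-adjointness thus achieve together what neither achieves alone.

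Several of our tools are classical. Least squares under a symmetry constraint is treated in \cite{Higham}, iterated Tikhonov regularization in \cite{EHN}, and the methods of Assouad and Fano in \cite{Tsy}. The Cameron-Martin condition is the one used for lower bounds by Mas and Roche \cite{MR}. Rates for learning structured operators from independent pairs are obtained in \cite{dH} for diagonal operators and in \cite{CS} for pseudo-differential operators; we assume neither diagonality nor sparsity. To our knowledge, the threshold, the limit theorems and the count of estimable operators are new.

Section~\ref{prelim} fixes the notation and the model. Section~\ref{rates} contains the minimax rates, Section~\ref{nobasis} the basis-free estimator, and Section~\ref{limits} the general lower bound. The proofs are given in Section~\ref{proofs}, and Section~\ref{concl} lists open questions.

\section{Preliminaries}\label{prelim}

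\subsection{Notation}

Let $\cH$ be a real, separable, infinite-dimensional Hilbert space, and let $\Id$ denote the identity. The operator norm is $\|\cdot\|_\cL$, and $\cS$ is the space of Hilbert-Schmidt (H-S) operators, with norm $\|\cdot\|_\cS$. We write $x\otimes y=\langle x,\cdot\rangle y$ and $\nu_\tau(X)=(\E\|X\|^\tau)^{1/\tau}$. The relation $A\preceq B$ means that $B-A$ is positive semi-definite, and $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ are the eigenvalues of a compact $A\succeq0$. The letter $c$ denotes positive constants that may change between occurrences, and $\asymp$ denotes inequality in both directions up to such constants. Seasons are read modulo $T$.

\subsection{The model}

We consider \eqref{model} with known $T,p\in\mathbb N$. Operators may vanish, and $T=1$ is allowed. Define
\begin{equation}\label{psi}
\Psi_{0,k}=\Id,\qquad \Psi_{j,k}=\sum_{l=1}^{\min(p,j)}\phi_{l,k}\Psi_{j-l,k-l},\quad j\ge1 .
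\end{equation}

\begin{As}\label{basic}
The $\varepsilon_k$ are independent and centered, with $T$-periodic laws, covariance operators $\sC_k$, and $0<\E\|\varepsilon_k\|^4<\infty$. The $\phi_{l,k}$ are H-S and $T$-periodic in $k$. For some $\kappa\ge3$ and $\rho\in(0,1)$,
\begin{equation}\label{stable}
\|\Psi_{j,k}\|_\cL\le\kappa\rho^j\quad\text{for all }j,k.
\end{equation}
\end{As}

The stability condition \eqref{stable} holds for some $\kappa,\rho$ exactly when some power of the product of the $T$ companion matrices has norm below one, which is the condition used in \cite{KP}. In particular, it persists with uniform constants under small perturbations of the operators. The unique $L^2$-bounded solution of \eqref{model} is $X_k=\sum_{j\ge0}\Psi_{j,k}\varepsilon_{k-j}$, and we observe $X_1,\dots,X_N$.

Fix a season $s$. Let $t_1<\dots<t_n$ be the times in $\{p+1,\dots,N\}$ that belong to it, so that $N/n\to T$. Put
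\[
Z_k=(X_{t_k-1},\dots,X_{t_k-p})^\top,\quad Y_k=X_{t_k},\quad \eta_k=\varepsilon_{t_k},\quad \bphi=(\phi_{1,s},\dots,\phi_{p,s}).
\]
Then $Y_k=\bphi Z_k+\eta_k$, where $\bphi$ is an H-S operator from $\cH^p$ to $\cH$. Further, let
\[
\Gamma=\E(Z_1\otimes Z_1),\qquad \hat\Gamma=\frac1n\sum_{k=1}^nZ_k\otimes Z_k,\qquad \hat D=\frac1n\sum_{k=1}^nZ_k\otimes Y_k .
\]

\section{Minimax rates}\label{rates}

\subsection{Model class and estimation procedure}

Fix an orthonormal basis $(e_j)$ of $\cH$. Let $\Lambda e_j=j^{-1}e_j$, let $P_K$ be the projection onto the span of $e_1,\dots,e_K$, and write $A_{uv}=\langle Ae_v,e_u\rangle$.

\begin{Def}\label{class}
Let $1<b_k\le2\beta$ for $k=1,\dots,T$, and let $R>0$, $\kappa\ge3$, $\rho\in(0,1)$. The class $\cP$ consists of the models that satisfy Assumption~\ref{basic} with these $\kappa,\rho$ and, for all $l,k$ and $x\in\cH$,
\begin{itemize}
\item[(i)] $\kappa^{-1}\Lambda^{b_k}\preceq\sC_k\preceq\kappa\Lambda^{b_k}$ and $\E\langle\varepsilon_k,x\rangle^4\le\kappa\langle\sC_kx,x\rangle^2$;
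\item[(ii)] $\phi_{l,k}$ is self-adjoint and $\sum_jj^{2\beta}\|\phi_{l,k}e_j\|^2\le R^2$.
\end{itemize}
\end{Def}

The covariances are unknown. Neither they nor the $\phi_{l,k}$ need to be diagonal or to commute. For a lag $i$ and a season $s$, define the \emph{smoothness gap} $g=b_s-b_{s-i}$ and
\[
r_N=\begin{cases}N^{-\beta/(2\beta+2-g)},&g<2,\\ (\log N/N)^{1/2},&g=2,\\ N^{-1/2},&g>2.\end{cases}
\]
We estimate $\phi_{i,s}$ in three steps.
\begin{enumerate}
\item Let $K=\lceil n^{1/(2\beta+2-g)}\rceil$ if $g\le2$, and $K=\lceil(n\log n)^{1/(2\beta)}\rceil$ if $g>2$. Put
\[
K_l=\big\lceil K^{(2\beta+b_{s-i})/(2\beta+b_{s-l})}\big\rceil,\qquad P=\diag(P_{K_1},\dots,P_{K_p}).
\]
\item Compute the least squares estimator $\hat D P(P\hat\Gamma P)^{-1}P$, with the inverse taken on $\ran P$, and let $\tilde\phi$ be its $i$th component. If the inverse does not exist, put $\tilde\phi=0$.
\item Put $\check\phi_{i,s}=\cT\tilde\phi$, where $(\cT A)_{uv}=A_{\max(u,v),\min(u,v)}$. That is, replace the upper triangle by the reflection of the lower one.
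\end{enumerate}

\subsection{Rates and weak convergence}

\begin{Theo}\label{minimax}
For every class $\cP$ as in Definition~\ref{class}, every lag $i$ and every season $s$, the following holds.
\begin{itemize}
\item[\textnormal{(a)}] $\displaystyle\lim_{M\to\infty}\limsup_{N\to\infty}\,\sup_{\cP}\,\Prob\big(\|\check\phi_{i,s}-\phi_{i,s}\|_\cS>Mr_N\big)=0$.
\item[\textnormal{(b)}] There is $c>0$ such that, with the infimum over all estimators,
\[
\liminf_{N\to\infty}\,\inf_{\hat\phi}\,\sup_{\cP}\,\Prob\big(\|\hat\phi-\phi_{i,s}\|_\cS\ge cr_N\big)\ge\tfrac18 .
\]
This already holds for Gaussian innovations with $\sC_k=\Lambda^{b_k}$ and all other operators zero.
\item[\textnormal{(c)}] If $g>2$, then for each model in $\cP$ the sequence $\sqrt N(\check\phi_{i,s}-\phi_{i,s})$ converges weakly in $\cS$ to a centered Gaussian operator, all of whose entries have positive variance.
\end{itemize}
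\end{Theo}

\begin{Rem}
(a) If all seasons are equally smooth, the rate is $N^{-\beta/(2\beta+2)}$. It does not depend on the common decay exponent in $(1,2\beta]$.

(b) In a Fourier basis, a gap of $2$ corresponds to one derivative. The parametric rate thus requires the innovation to have more than one derivative beyond those of the regressor.

(c) For $p=1$, write the rate of season $s$ as $N^{-\alpha_s}$, ignoring the logarithm. The gaps sum to zero over a period, so $T^{-1}\sum_s\alpha_s^{-1}\ge2+2/\beta$, with equality if no gap exceeds $2$. A gain in one season is paid for in another.
\end{Rem}

\section{Estimation without a known basis}\label{nobasis}

Let $\cM$ be the space of $p$-tuples of self-adjoint H-S operators, viewed as a closed subspace of the H-S operators from $\cH^p$ to $\cH$. The orthogonal projection $\Pi$ onto $\cM$ replaces each component $h_l$ by $(h_l+h_l^*)/2$. Define
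\[
\cK h=\Pi(h\Gamma),\qquad \hat\cK h=\Pi(h\hat\Gamma),\qquad h\in\cM .
\]
Both maps are bounded, self-adjoint and positive semi-definite on $\cM$, and $\langle\cK h,h\rangle_\cS=\|h\Gamma^{1/2}\|_\cS^2$. For $p=1$, $\cK h=(h\Gamma+\Gamma h)/2$. We apply two Tikhonov steps to the symmetrized Yule-Walker equation $\hat\cK h=\Pi\hat D$:
\begin{equation}\label{estimator}
\hat\bphi=(\Id+\vartheta\hat\cR)\hat\cR\,\Pi\hat D,\qquad \hat\cR=(\hat\cK+\vartheta\Id)^{-1},\qquad\vartheta=n^{-1/2}.
\end{equation}
This estimator depends only on the data, $T$, $p$ and $s$.

\begin{As}\label{source}
The operator $\Gamma$, and hence $\cK$, is injective. Moreover,
\begin{itemize}
\item[\textnormal{(i)}] $\bphi\in\ran\cK$;
\item[\textnormal{(ii)}] $\Pi(Z_k\otimes\eta_k)=\cK\Xi_k$ almost surely, with $\Xi_k\in\cM$ and $\E\|\Xi_k\|_\cS^2<\infty$.
\end{itemize}
\end{As}

\begin{Theo}\label{free}
Let Assumptions~\ref{basic} and~\ref{source} hold. Then, in H-S norm,
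\[
\sqrt n\,(\hat\bphi-\bphi)=\frac1{\sqrt n}\sum_{k=1}^n\Xi_k+o_\Prob(1).
\]
The right-hand side converges weakly to the centered Gaussian law with the covariance operator of $\Xi_1$, which is non-zero.
\end{Theo}

Assumption~\ref{source} can be verified through conditions of Sobolev type.

\begin{Prop}\label{check}
Let Assumption~\ref{basic} hold and let $\bphi\in\cM$. Suppose that, for some orthonormal basis $(f_j)$ of $\cH$, the operator $\Gamma$ leaves each space $(\mathbb Rf_j)^p$ invariant and acts on it as a matrix $\Gamma_j$ with eigenvalues $\asymp j^{-b}$, $b>1$. Then \textnormal{(i)} holds if $\sum_jj^{2b}\|\phi_{l,s}f_j\|^2<\infty$ for all $l$, and \textnormal{(ii)} holds if and only if
\[
\sum_{j}j^{b+1}\langle\sC_sf_j,f_j\rangle<\infty .
\]
\end{Prop}

For $p=1$ the hypothesis on $\Gamma$ only says that $\lambda_j(\Gamma)\asymp j^{-b}$. If $\langle\sC_sf_j,f_j\rangle\asymp j^{-b_s}$, the last condition is again $b_s-b>2$.

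\begin{Ex}\label{example}
Take the model of \cite[Example 5.2]{KP}, under Assumption~\ref{basic}. There $T=3$, $p=2$ and $\phi_{l,k}=c_{lk}\phi$, with $c_{12}=c_{23}=0$ and the other constants non-zero. The operator $\phi$ has eigenfunctions $e_j$ and eigenvalues $\asymp j^{-8}$, and each $\sC_k$ has eigenfunctions $e_j$ and eigenvalues $\asymp j^{-2}$. The exponents obtained in \cite{KP} are arbitrarily close to $15/56$ and $1/8$. If the basis is known, Theorem~\ref{minimax} applies with $g=0$ and any $\beta\in[1,15/2)$. It gives exponents arbitrarily close to $15/34$ in all seasons.

Now change one thing: let the eigenvalues of $\sC_3$ be $\asymp j^{-b_3}$ with $b_3>4$. The basis, $\phi$, the constants and the covariances are all unknown. For $s=3$ the regressor is $(X_2,X_1)$. Since $c_{12}=0$, it equals $(\varepsilon_2,\varepsilon_1)$ plus an independent term. All operators are diagonal, so $\Gamma$ has the form required in Proposition~\ref{check}. The lower bound on $\Gamma_j$ with $b=2$ comes from $(\varepsilon_2,\varepsilon_1)$, and the upper bound from \eqref{stable}. Both series in the proposition converge. By Theorem~\ref{free}, $\sqrt N(\hat\phi_{1,3}-\phi_{1,3})$ has a Gaussian limit in $\cS$.

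The other operators inherit the rate. Put $A=\phi_{1,3}$ and write $\phi_{l,k}=\gamma_{lk}A$. Then
\[
\sum_{m=1}^2\gamma_{mk}\,\E\langle AX_{k-l},AX_{k-m}\rangle=\E\langle AX_{k-l},X_k\rangle,\qquad l=1,2 .
\]
This system is non-singular. Indeed, if $x_1AX_{k-1}+x_2AX_{k-2}=0$ almost surely, the independent summand $x_1A\varepsilon_{k-1}$ forces $x_1=0$, and then likewise $x_2=0$. Replacing the expectations by averages over the cycles changes the coefficients by $\mathcal O_\Prob(N^{-1/2})$, by Lemma~\ref{sums}(a) below. So does replacing $A$ by $\hat\phi_{1,3}$. The resulting solutions $\hat\gamma_{lk}$ therefore satisfy
\[
\max_{l,k}\big\|\hat\gamma_{lk}\hat\phi_{1,3}-\phi_{l,k}\big\|_\cS=\mathcal O_\Prob(N^{-1/2}).
\]
\end{Ex}

\section{Limits of the improvement}\label{limits}

In Example~\ref{example} all seasons benefit because they share one operator. We now ask how many operators can have the parametric rate when they vary separately. No decay rate and no relation between the eigenfunctions of different seasons is assumed.

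\begin{As}\label{CM}
The innovations are Gaussian and each $\sC_k$ is injective. There is $c_0$ such that $\|\phi_{l,k}^*x\|\le c_0\|\sC_k^{1/2}x\|$ for all $l,k,x$.
\end{As}

Equivalently, $\phi_{l,k}$ maps into the Cameron-Martin space $\ran\sC_k^{1/2}$ and $\|\sC_k^{-1/2}\phi_{l,k}\|_\cL\le c_0$. This is the periodic form of condition (8) in \cite{MR}. It holds for all Gaussian models in $\cP$, by \eqref{smooth} below.

\begin{Def}\label{estimable}
Let $\mathcal F_s$ be the set of self-adjoint operators whose range lies in the span of finitely many eigenfunctions of $\sC_s$. For $h\in\mathcal F_s$ and large $N$, let $\Prob_{N,h}$ be the law of the sample when $\phi_{i,s}$ is replaced by $\phi_{i,s}+N^{-1/2}h$ and nothing else is changed. We call $\phi_{i,s}$ \emph{root-$N$ estimable} if there are estimators $\hat\phi_N$ and $M<\infty$ such that
\[
\limsup_{N\to\infty}\Prob_{N,h}\big(\|\sqrt N(\hat\phi_N-\phi_{i,s})-h\|_\cS>M\big)\le\tfrac14\quad\text{for every }h\in\mathcal F_s .
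\]
\end{Def}

This is weaker than the existence of a regular estimator, that is, one whose normalized error has the same weak limit under all these alternatives. The estimator may use every feature of the unperturbed model.

\begin{Theo}\label{count}
Let Assumptions~\ref{basic} and~\ref{CM} hold, and put $\pi_m(k)=\prod_{j\le m}\lambda_j(\sC_k)^{1/m}$.
\begin{itemize}
\item[\textnormal{(a)}] If $\sup_m m\,\pi_m(s)/\pi_m(s-i)=\infty$, then $\phi_{i,s}$ is not root-$N$ estimable. In particular, no operator is root-$N$ estimable if $T=1$.
\item[\textnormal{(b)}] If $p\le T$, at most $Tp-p(p+1)/2$ of the $Tp$ operators are root-$N$ estimable. For all such $p,T$, this number is attained by a model with self-adjoint operators.
\item[\textnormal{(c)}] If self-adjointness is dropped from the definition of $\mathcal F_s$, no operator is root-$N$ estimable.
\end{itemize}
\end{Theo}

For daily curves with a weekly period and three lags, for instance, the maximum is $15$ of the $21$ operators. Theorem~\ref{count} complements the theorem of Mas \cite{Mas}, which concerns one estimator and all normalizations. Ours concerns all estimators and the normalization $\sqrt N$.

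\section{Proofs}\label{proofs}

We begin with three lemmas. The first is standard and uses the dependence measure of Wu \cite{Wu}.

\begin{Lem}\label{sums}
Let Assumption~\ref{basic} hold, and let $\zeta_k=f(\varepsilon_{t_k},\varepsilon_{t_k-1},\dots)$ be square-integrable with values in a separable Hilbert space.
\begin{itemize}
\item[\textnormal{(a)}] Let $\delta_j$ be the $L^2$-norm of the change in $\zeta_k$ when $\varepsilon_{t_k-j}$ is replaced by an independent copy. Then $\E\|\sum_{k\le n}(\zeta_k-\E\zeta_k)\|^2\le n(\sum_{j\ge0}\delta_j)^2$.
\item[\textnormal{(b)}] If $\E(\zeta_k\mid\varepsilon_t,\,t<t_k)=0$, then $\E\|\sum_{k\le n}\zeta_k\|^2=n\E\|\zeta_1\|^2$. Moreover, $n^{-1/2}\sum_{k\le n}\zeta_k$ converges weakly to the centered Gaussian law with the covariance of $\zeta_1$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) Put $\Delta=\sum_j\delta_j$ and $w_t=\sum_{k:t_k\ge t}\delta_{t_k-t}$. The Efron-Stein inequality, applied to each coordinate, bounds the left-hand side by $\sum_tw_t^2$. Now use $w_t\le\Delta$ and $\sum_tw_t=n\Delta$.

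(b) The $\zeta_k$ are stationary ergodic martingale differences, which gives the identity. Their finite-dimensional projections satisfy the central limit theorem \cite{Bill}. The identity, applied to the complementary projections, shows that these are small in $L^2$ uniformly in $n$.
\end{proof}

In the next lemma and in the proof of Theorem~\ref{minimax}, constants depend only on $T,p$ and the parameters of $\cP$. Put $B=\diag(\Lambda^{b_{s-1}/2},\dots,\Lambda^{b_{s-p}/2})$.

\begin{Lem}\label{cov}
For every model in $\cP$ and all $x,y\in\cH^p$,
\[
\langle\Gamma x,x\rangle\asymp\|Bx\|^2,\qquad \E\langle(\hat\Gamma-\Gamma)x,y\rangle^2\le cn^{-1}\|Bx\|^2\|By\|^2 .
\]
\end{Lem}

\begin{proof}
For $z\in\cH$, self-adjointness, the Cauchy-Schwarz inequality and $b_k\le2\beta$ give
\begin{equation}\label{smooth}
\|\phi_{l,k}^*z\|=\|\phi_{l,k}z\|\le R\|\Lambda^\beta z\|\le R\|\Lambda^{b_k/2}z\| .
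\end{equation}
By \eqref{psi} and \eqref{stable}, $\|\Psi_{j,k}^*z\|\le c\rho^j\|\Lambda^{b_k/2}z\|$ for $j\ge1$. With condition (i) of Definition~\ref{class}, this yields
\begin{equation}\label{four}
\nu_4\big(\langle\Psi_{j,k}\varepsilon_{k-j},z\rangle\big)\le c\rho^j\|\Lambda^{b_k/2}z\|,\qquad j\ge0 .
\end{equation}
Hence $\nu_4(\langle Z_k,x\rangle)\le c\|Bx\|$, which gives the upper bound on $\Gamma$. By \eqref{four} and H\"older's inequality, $\zeta_k=\langle Z_k,x\rangle\langle Z_k,y\rangle$ has $\delta_j\le c\rho^j\|Bx\|\|By\|$. Lemma~\ref{sums}(a) gives the second claim.

For the lower bound, let $\sigma^2=\langle\Gamma x,x\rangle$ and $a_l=\|\Lambda^{b_{s-l}/2}x_l\|$. The variable $\langle Z_1,x\rangle$ is a sum of independent terms, one for each innovation. For $l\le p$, the term of $\varepsilon_{t_1-l}$ is
\[
\Big\langle\varepsilon_{t_1-l},\ x_l+\sum_{m<l}\Psi_{l-m,s-m}^*x_m\Big\rangle ,
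\]
and its variance is at most $\sigma^2$. Therefore $a_l\le\kappa^{1/2}\sigma+c\sum_{m<l}a_m$. Induction gives $a_l\le c\sigma$ for all $l$.
\end{proof}

\begin{Lem}\label{kl}
Let two models with the same innovations satisfy Assumptions~\ref{basic} and~\ref{CM} with common constants. Suppose the second arises from the first by replacing $\phi_{i,s}$ by $\phi_{i,s}+h$. Denote the solutions by $X,X'$ and the laws of the samples by $\Prob,\Prob'$. Then
\[
\sup_k\nu_2(X_k'-X_k)\le c\|h\|_\cL,\qquad \KL(\Prob'\,\|\,\Prob)\le N\,\E\|\sC_s^{-1/2}hX'_{s-i}\|^2+c\|h\|_\cL^2 .
\]
Here $\KL$ is the Kullback-Leibler divergence, and $c$ depends only on $p,\kappa,\rho,c_0$ and $\max_k\tr\sC_k$.
\end{Lem}

\begin{proof}
The difference $X'-X$ is an $L^2$-bounded solution of the first recursion with input $\mathbf 1_{\{k\equiv s\}}hX'_{k-i}$ in place of $\varepsilon_k$. The first claim follows from \eqref{stable}.

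Start the two recursions from fixed values $(x_k)$ and $(x_k')$, $1-p\le k\le0$. By the chain rule and the Cameron-Martin formula, the divergence between the resulting laws of the sample is $\frac12\sum_{t=1}^N\E\|\sC_t^{-1/2}m_t\|^2$, where
\[
m_t=\mathbf 1_{\{t\equiv s\}}hX'_{t-i}+\sum_{t\le l\le p}\phi_{l,t}(x'_{t-l}-x_{t-l})
\]
is the difference of the conditional means. Now average over the joint law of $(X_k,X_k')_{1-p\le k\le0}$, which is independent of $\varepsilon_1,\varepsilon_2,\dots$. Joint convexity of the divergence gives
\[
\KL(\Prob'\,\|\,\Prob)\le N\,\E\|\sC_s^{-1/2}hX'_{s-i}\|^2+p^2c_0^2\sum_{k=1-p}^0\E\|X_k'-X_k\|^2 .
\]
The first claim bounds the last sum.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{minimax}}]
Write $\phi=\phi_{i,s}$, $a=b_{s-i}$ and $S_K=\sum_{v\le K}v^{1-g}$.

\medskip\noindent(a) The choice of $K$ gives $K^{-2\beta}+S_K/n\le cr_N^2$. We first bound the rank $d=\sum_lK_l$ of $P$. Put $\gamma=\max(2-g,0)$. Since $a=b_s-g\le2\beta-2+\gamma$ and $b_{s-l}>1$, we have $d\le cK^{(4\beta-2+\gamma)/(2\beta+1)}$. Up to a logarithmic factor, $K$ is $n^{1/(2\beta+\gamma)}$. Moreover,
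\[
(2\beta+1)(2\beta+\gamma)-2(4\beta-2+\gamma)=4\beta^2-6\beta+4+(2\beta-1)\gamma>0 .
\]
Hence
\begin{equation}\label{dim}
d\le cn^{1/2-\epsilon}\quad\text{for some }\epsilon>0 .
\end{equation}

By Lemma~\ref{cov}, $\Gamma=BGB$ with $c_1\Id\preceq G\preceq c_2\Id$ for constants $c_1,c_2>0$. The vectors $V_k=B^{-1}PZ_k$ lie in $\ran P$, where their covariance is $G_P=PGP$. Let $\hat G=n^{-1}\sum_kV_k\otimes V_k$. Summing the second bound of Lemma~\ref{cov} over a basis of $\ran P$ gives
\begin{equation}\label{conc}
\E\|(\hat G-G_P)y\|^2\le c\,\frac dn\|y\|^2,\qquad y\in\ran P .
\end{equation}
So the event $\Omega_n=\{\|\hat G-G_P\|_\cS\le c_1/2\}$ has probability at least $1-cd^2/n$, which tends to one. On $\Omega_n$ we have $\|\hat G^{-1}\|_\cL\le2/c_1$.

Let $J$ embed $\cH$ as the $i$th component of $\cH^p$, and put $A=B^{-1}PJ$. As $K_i=K$, we have $Ae_v=v^{a/2}Je_v$ for $v\le K$ and $Ae_v=0$ otherwise. Put
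\[
\chi_k=\bphi(\Id-P)Z_k,\qquad F=\frac1n\sum_kV_k\otimes\chi_k,\qquad W=\frac1n\sum_kV_k\otimes\eta_k .
\]
From $Y_k=\bphi BV_k+\chi_k+\eta_k$ we obtain, on $\Omega_n$,
\begin{equation}\label{decomp}
\tilde\phi-\phi=-\phi(\Id-P_K)+F\hat G^{-1}A+WG_P^{-1}A+W(\hat G^{-1}-G_P^{-1})A .
\end{equation}
Self-adjointness gives $\check\phi_{i,s}-\phi=\cT(\tilde\phi-\phi)$, and $\|\cT H\|_\cS^2\le2\sum_{u\ge v}H_{uv}^2$ for all $H\in\cS$. We treat the terms of \eqref{decomp} in turn.

\emph{Truncation.} The first term has squared norm at most $R^2K^{-2\beta}$. For the second, $\|F\hat G^{-1/2}\|_\cS^2$ is the mean square of the fitted values in the regression of $\chi_k$ on $V_k$. It is thus at most $n^{-1}\sum_k\|\chi_k\|^2$. By Lemma~\ref{cov},
\[
\E\|\chi_k\|^2\le c\|\bphi(\Id-P)B\|_\cS^2\le c\sum_lK_l^{-2\beta-b_{s-l}}\le cK^{-2\beta-a}.
\]
Since $\|A\|_\cL^2=K^a$, it follows that $\E(\mathbf 1_{\Omega_n}\|F\hat G^{-1}A\|_\cS^2)\le cK^{-2\beta}$.

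\emph{Linear term.} The $(u,v)$ entry of $WG_P^{-1}A$ is
\[
\frac1n\sum_k\xi^{(n)}_{k,v}\langle\eta_k,e_u\rangle,\qquad\xi^{(n)}_{k,v}=\langle V_k,G_P^{-1}Ae_v\rangle,\qquad\E(\xi^{(n)}_{k,v})^2\le cv^a .
\]
Lemma~\ref{sums}(b), the independence of $\eta_k$ and $V_k$, and $b_s>1$ give
\begin{equation}\label{linear}
\E\|\cT(WG_P^{-1}A)\|_\cS^2\le\frac cn\sum_{v\le K}\sum_{u\ge v}v^au^{-b_s}\le c\,\frac{S_K}n .
\end{equation}

\emph{Remainder.} Call the last term $H$. We have $\hat G^{-1}-G_P^{-1}=\hat G^{-1}(G_P-\hat G)G_P^{-1}$. Hence $H_{uv}^2\le c\,\alpha_u\alpha_v'$ on $\Omega_n$, where
\[
\alpha_u=\|W^*e_u\|^2,\qquad\alpha_v'=\|(G_P-\hat G)G_P^{-1}Ae_v\|^2 .
\]
Lemma~\ref{sums}(b) gives $\E\alpha_u\le cu^{-b_s}d/n$, and \eqref{conc} gives $\E\alpha_v'\le cv^ad/n$. Split the indices $v\le K$ into dyadic blocks and apply the Cauchy-Schwarz inequality in each block:
\begin{align*}
\E(\mathbf 1_{\Omega_n}\|\cT H\|_\cS)&\le c\sum_{m\ge0:\,2^m\le K}\Big(\sum_{u\ge2^m}\E\alpha_u\Big)^{1/2}\Big(\sum_{2^m\le v<2^{m+1}}\E\alpha_v'\Big)^{1/2}\\
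&\le c\,\frac dn\sum_{m\ge0:\,2^m\le K}2^{m(2-g)/2}\le c\,\frac{d\log(2K)}{\sqrt n}\Big(\frac{S_K}n\Big)^{1/2}.
\end{align*}
The last step uses $2^{m(2-g)}\le\max(1,K^{2-g})\le cS_K$. By \eqref{dim}, the bound is $o(r_N)$. All estimates are uniform over $\cP$, so Markov's inequality proves (a).

\medskip\noindent(b) In this part let $K=\lfloor N^{1/(2\beta+2-g)}\rfloor$; note that $g<2\beta-1$. For a small constant $\delta>0$, put
\[
\mathcal I=\{(u,v):1\le v\le K,\ v\le u<2v\},\qquad\tau_v^2=\frac{\delta v^{-g}}N,\qquad w=\sum_{(u,v)\in\mathcal I}\tau_v^2=\frac{\delta S_K}N .
\]
In each of the three regimes, $w\asymp\delta r_N^2$. For $\omega\in\{0,1\}^{\mathcal I}$, let $h_\omega$ have the entry $\omega_{uv}\tau_v$ at the positions $(u,v)$ and $(v,u)$ for $(u,v)\in\mathcal I$, and zeros elsewhere. Let $\Prob_\omega$ be the law of the sample in the Gaussian model with $\sC_k=\Lambda^{b_k}$, $\phi_{i,s}=h_\omega$, and all other operators zero.

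These models lie in $\cP$ for small $\delta$ and large $N$. Indeed,
\[
\sum_jj^{2\beta}\|h_\omega e_j\|^2\le\frac{c\delta}N\sum_{v\le K}v^{2\beta+1-g}\le c\delta .
\]
Further, $\|h_\omega\|_\cL^2\le2w\to0$, and \eqref{stable} follows from \eqref{psi} by induction once $\|h_\omega\|_\cL\le\rho^p$.

Let $\omega,\omega'$ differ only at $(u,v)$. Lemmas~\ref{cov} and~\ref{kl}, together with $v\le u<2v$, give
\[
\KL(\Prob_{\omega'}\,\|\,\Prob_\omega)\le cN\tau_v^2\big(u^{b_s}v^{-a}+v^{b_s}u^{-a}\big)+cw\le c\delta+cw .
\]
For small $\delta$ and large $N$ this is at most $1/2$. By Pinsker's inequality, so is the total variation distance.

Given an estimator $\hat\phi$, put $\hat\omega_{uv}=\mathbf 1\{\hat\phi_{uv}>\tau_v/2\}$ and $\ell=\sum_{\mathcal I}\tau_v^2\,\mathbf 1\{\hat\omega_{uv}\ne\omega_{uv}\}$. Then $\|\hat\phi-h_\omega\|_\cS^2\ge\ell/4$. If $\omega$ is uniformly distributed, each $\hat\omega_{uv}$ is wrong with probability at least $1/4$, so $\E\ell\ge w/4$. Since $\ell\le w$, the event $\{\ell\ge w/8\}$ has probability at least $1/8$. Hence $\Prob_\omega(\|\hat\phi-h_\omega\|_\cS^2\ge w/32)\ge1/8$ for some $\omega$.

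\medskip\noindent(c) Return to the notation of (a). Now $K^{-2\beta}=o(n^{-1})$ and $S_\infty<\infty$, so the bounds in (a) show that
\[
\sqrt n(\check\phi_{i,s}-\phi)=\sqrt n\,\cT(WG_P^{-1}A)+o_\Prob(1).
\]
By Lemma~\ref{cov}, the map $Bx\mapsto\langle Z_k,x\rangle$ extends to a bounded linear map $\tilde Z_k\colon\cH^p\to L^2$ with $\E\tilde Z_k(y)^2=\langle Gy,y\rangle$. On $\ran P$ it equals $\langle V_k,\cdot\rangle$. For $y\in\cH^p$, the vector $G_P^{-1}Py$ is the projection of $G^{-1}y$ onto $\ran P$ in the equivalent inner product $\langle G\cdot,\cdot\rangle$. As all $K_l\to\infty$, it converges to $G^{-1}y$. Thus
\[
\xi^{(n)}_{k,v}\to\xi_{k,v}=v^{a/2}\tilde Z_k(G^{-1}Je_v)\quad\text{in }L^2,\qquad\E\xi_{k,v}^2\asymp v^a .
\]
Let $\Theta_k$ be the self-adjoint operator with entries $\xi_{k,v}\langle\eta_k,e_u\rangle$ for $u\ge v$. Each entry has positive variance, and $\E\|\Theta_k\|_\cS^2\le cS_\infty$ as in \eqref{linear}. By Lemma~\ref{sums}(b) and dominated convergence,
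\[
\E\Big\|\sqrt n\,\cT(WG_P^{-1}A)-\frac1{\sqrt n}\sum_k\Theta_k\Big\|_\cS^2\le c\sum_{u\ge v}u^{-b_s}\,\E\big(\xi^{(n)}_{1,v}-\xi_{1,v}\big)^2\to0 .
\]
Lemma~\ref{sums}(b) for $(\Theta_k)$ and $N/n\to T$ complete the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{free}}]
Put $E_n=\sqrt n(\hat\Gamma-\Gamma)$, and let $Q_m$ project onto the first $m$ eigenfunctions of $\Gamma$, with $Q_0=0$. Apply Lemma~\ref{sums}(a) to $\zeta_k=(Z_k\otimes Z_k)(\Id-Q_m)$. By \eqref{stable} and the fourth moments, $\delta_j\le c\rho^j$ uniformly in $m$. By dominated convergence, each $\delta_j$ tends to zero as $m\to\infty$. Hence
\begin{equation}\label{tight}
\sup_n\E\|E_n\|_\cS^2<\infty,\qquad\lim_{m\to\infty}\sup_n\E\|E_n(\Id-Q_m)\|_\cS^2=0 .
\end{equation}

Let $\cR=(\cK+\vartheta\Id)^{-1}$ and $\mathcal E=\hat\cK-\cK$. Take $f,h\in\cM$ of norm one and put $f'=\vartheta\cR f$. The spectral theorem gives $\|f'\|_\cS\le1$ and $\|f'\Gamma^{1/2}\|_\cS^2=\langle\cK f',f'\rangle_\cS\le\vartheta$. In particular, $\|f'Q_m\|_\cS^2\le\vartheta/\lambda_m(\Gamma)$. Since $\vartheta=n^{-1/2}$,
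\[
\langle f,\cR\mathcal Eh\rangle_\cS=\langle f',hE_n\rangle_\cS=\langle f'Q_m,hE_n\rangle_\cS+\langle f',hE_n(\Id-Q_m)\rangle_\cS .
\]
Therefore
\[
\|\cR\mathcal E\|_\cL\le\big(\vartheta/\lambda_m(\Gamma)\big)^{1/2}\|E_n\|_\cS+\|E_n(\Id-Q_m)\|_\cS .
\]
Letting $n\to\infty$ and then $m\to\infty$, we get $\|\cR\mathcal E\|_\cL=o_\Prob(1)$ from \eqref{tight}. Consequently $\hat\cR=\mathcal J\cR$, where $\mathcal J=(\Id+\cR\mathcal E)^{-1}$ satisfies $\|\mathcal J-\Id\|_\cL=o_\Prob(1)$.

As $\cK$ is injective, the contractions $\vartheta\cR$ tend to zero strongly, hence uniformly on compact sets. For every tight sequence $(A_n)$ in $\cM$ it follows that
\begin{equation}\label{kill}
\vartheta\hat\cR A_n=o_\Prob(1),\qquad\hat\cR\cK A_n=\mathcal J(\Id-\vartheta\cR)A_n=A_n+o_\Prob(1).
\end{equation}

Because $\cK$ is bounded and injective, $\Xi_k$ has conditional mean zero given $\varepsilon_t$, $t<t_k$. By Lemma~\ref{sums}(b), $L_n=n^{-1/2}\sum_k\Xi_k$ has the stated Gaussian limit and is tight. The limit is non-zero, since $\Pi(Z_1\otimes\eta_1)\ne0$ whenever $Z_1\ne0$ and $\eta_1\ne0$. Write $\bphi=\cK\psi$. We have
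\[
\Pi\hat D=\hat\cK\bphi+n^{-1/2}\cK L_n,\qquad(\Id+\vartheta\hat\cR)\hat\cR\hat\cK=\Id-\vartheta^2\hat\cR^2 .
\]
Inserting these identities in \eqref{estimator} gives
\[
\sqrt n(\hat\bphi-\bphi)=(\Id+\vartheta\hat\cR)\,\hat\cR\cK L_n-\vartheta\hat\cR\,\hat\cR\cK\psi .
\]
By \eqref{kill} and $\|\vartheta\hat\cR\|_\cL\le1$, the first term is $L_n+o_\Prob(1)$ and the second is $o_\Prob(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{check}}]
For $h\in\cM$ put $h_{uv}=(\langle h_lf_v,f_u\rangle)_{l\le p}\in\mathbb R^p$. Then $(\cK h)_{uv}=\frac12(\Gamma_u+\Gamma_v)h_{uv}$. So $h\in\ran\cK$ if and only if $\sum_{u,v}\min(u,v)^{2b}|h_{uv}|^2<\infty$, and this sum is $\asymp\|\cK^{-1}h\|_\cS^2$. The claim on (i) follows.

Let $z_v\in\mathbb R^p$ collect the $f_v$-coordinates of $Z_1$, and put $y_u=\langle\eta_1,f_u\rangle$ and $\sigma_u=\E y_u^2$. The entries of $\Pi(Z_1\otimes\eta_1)$ are $(z_vy_u+z_uy_v)/2$. The variables $Z_1$ and $\eta_1$ are independent, and $z_u,z_v$ are uncorrelated for $u\ne v$. The second moment of this entry is therefore $\asymp\sigma_uv^{-b}+\sigma_vu^{-b}$. Finally,
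\[
\sum_u\sigma_u\sum_vv^{-b}\min(u,v)^{2b}\asymp\sum_u\sigma_uu^{b+1},
\]
which proves the claim on (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{count}}]
Let $\Sigma$ be the covariance operator of $X_{s-i}$. By \eqref{model} and Assumption~\ref{CM}, $\sC_{s-i}\preceq\Sigma\preceq c_3\sC_{s-i}$ for some $c_3$. For an admissible perturbation $h$ in Definition~\ref{estimable}, self-adjoint or not, $\sC_s^{-1/2}h$ is bounded. Both parts of Lemma~\ref{kl}, applied to $N^{-1/2}h$, give
\[
\limsup_{N\to\infty}\KL(\Prob_{N,h}\,\|\,\Prob_{N,0})\le I(h),\qquad I(h)=\E\|\sC_s^{-1/2}hX_{s-i}\|^2 .
\]

We first derive a necessary condition for estimability with constant $M$. Let $m\ge2$, and let $h_1,\dots,h_m$ be admissible with $I(\sum_j\theta_jh_j)\le|\theta|^2$ for all $\theta\in\mathbb R^m$. Let $D>0$ be their Gram determinant in $\cS$. We claim that
\begin{equation}\label{volume}
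mD^{1/m}\le4e^8M^2 .
\end{equation}
The ellipsoid $\{\sum_j\theta_jh_j:|\theta|^2\le m\}$ has the volume of an $m$-dimensional ball of radius $r=(mD^{1/m})^{1/2}$. Take a maximal subset whose points have mutual distances at least $e^{-4}r$. The balls of radius $e^{-4}r$ around these points cover the ellipsoid, so there are at least $e^{4m}$ of them. If \eqref{volume} failed, the distances would exceed $2M$. Choosing the point nearest to $\sqrt N(\hat\phi_N-\phi_{i,s})$ would then identify each of these finitely many alternatives with asymptotic error probability at most $1/4$. For large $N$, however, their divergences from $\Prob_{N,0}$ are at most $m+1$. By Fano's inequality, the average error probability is at least $1-(m+1+\log2)/(4m)>1/2$. This proves \eqref{volume}.

\medskip\noindent(a) Let $V$ be the span of the first $m$ eigenfunctions of $\sC_s$, and let $\sC_V,\Sigma_V$ be the compressions of $\sC_s,\Sigma$ to $V$. Let $y_1,\dots,y_m$ be orthonormal eigenvectors of $\sC_V^{1/2}\Sigma_V\sC_V^{1/2}$, with eigenvalues $\mu_j>0$. Put
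\[
x_j=\sC_s^{1/2}y_j,\qquad h_j=\mu_j^{-1/2}\,x_j\otimes x_j\in\mathcal F_s .
\]
Since the $y_j$ are orthonormal and $\langle\Sigma x_j,x_j\rangle=\mu_j$, we have $I(\sum_j\theta_jh_j)=|\theta|^2$.

The matrix $U=(\langle x_j,x_k\rangle)_{j,k}$ has determinant $\det\sC_V=\pi_m(s)^m$. The Gram matrix of the $x_j\otimes x_j$ is the entrywise square $U\circ U$. The inequalities of Oppenheim and Hadamard \cite[Section 7.8]{HJ} give $\det(U\circ U)\ge\det U\prod_jU_{jj}\ge(\det U)^2$. Further, $\prod_j\mu_j=\det\sC_V\det\Sigma_V$, and the min-max principle gives $\det\Sigma_V\le c_3^m\pi_m(s-i)^m$. Altogether,
\[
D=\frac{\det(U\circ U)}{\prod_j\mu_j}\ge\frac{\det\sC_V}{\det\Sigma_V}\ge\Big(\frac{\pi_m(s)}{c_3\,\pi_m(s-i)}\Big)^m .
\]
By \eqref{volume}, estimability forces $m\,\pi_m(s)/\pi_m(s-i)$ to be bounded. For $T=1$ this quantity equals $m$.

\medskip\noindent(b) For each $m$, rank the seasons by decreasing $\pi_m$, breaking ties arbitrarily. Some ranking occurs for infinitely many $m$. Let $s$ have rank $q\le p$ in it. The seasons $s-1,\dots,s-p$ are distinct because $p\le T$, and at most $q-1$ of them are ranked before $s$. For each of the remaining lags $i$, we have $\pi_m(s)\ge\pi_m(s-i)$ for infinitely many $m$. By (a), at least $p-q+1$ operators of this season are not root-$N$ estimable. Summing over $q=1,\dots,p$ gives $p(p+1)/2$.

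For sharpness, take Gaussian innovations with $\sC_k=\Lambda^{3k}$, $k=1,\dots,T$, and put $\beta=3T/2$. Take any stable family of self-adjoint operators with $\sum_jj^{2\beta}\|\phi_{l,k}e_j\|^2<\infty$. For suitable $R,\kappa,\rho$, which do not depend on $h$, each alternative in Definition~\ref{estimable} lies in $\cP$ for large $N$. If $i<s\le T$, then $g=3i>2$, and $\phi_{i,s}$ is root-$N$ estimable by Theorem~\ref{minimax}(a). There are $\sum_{i=1}^p(T-i)=Tp-p(p+1)/2$ such pairs.

\medskip\noindent(c) Let $f_1,f_2,\dots$ be the eigenfunctions of $\sC_s$. Put $h_j=c_4\,f_j\otimes f_1$ with $c_4^2=\lambda_1(\sC_s)/\|\Sigma\|_\cL$. Then $I(\sum_j\theta_jh_j)\le|\theta|^2$ and $D^{1/m}=c_4^2$. Thus \eqref{volume} fails for large $m$.
\end{proof}

\section{Concluding remarks}\label{concl}

For self-adjoint operators in the classes of Definition~\ref{class}, the difficulty of estimation is governed by the difference in smoothness between two seasons. Beyond a gap of two, an operator of infinite rank can be estimated at the parametric rate with a Gaussian limit in H-S norm. At or below that gap, no estimator has this rate uniformly over the class. The cyclic structure restricts how many operators can benefit, and Theorem~\ref{count} gives the exact maximum under its assumptions.

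Several questions remain. We have not treated moving average terms, innovations that are dependent within a cycle, or minimax rates for $2\beta<\max_sb_s$. Theorem~\ref{free} concerns a fixed model, and we have not shown that the slower rates of Theorem~\ref{minimax} can be attained without knowing the basis and the exponents. We also do not claim that either limiting covariance is the smallest possible.

\end{document}
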